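\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

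\title{Finite-dimensional representations for controlled diffusions\\ with delay: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider controlled diffusions whose coefficients are Lipschitz functions, with linear growth, of the state and of its moving averages, uniformly in the control. The averaging kernels lie in a weighted $L^2$ space. Federico and Tankov showed that exponential-polynomial kernels lead to a finite-dimensional Markovian system. For general kernels and exponential weights, they estimated the error of a Laguerre truncation on a finite horizon. We give a short proof of both results, after correcting a sign in the truncated system. The first follows from the variation of constants formula. The second then takes one application of Gronwall's lemma, with no infinite-dimensional stochastic calculus and no preliminary moment bound. The constant is explicit and independent of the dimension and of the control.
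\end{abstract}

\section{Introduction}

This note concerns the controlled equation with distributed delay
\begin{equation}\label{intro}
dS_t=b\Big(S_t,\int_{\R^-}\tilde\alpha_1(\xi)S_{t+\xi}\,d\xi,u_t\Big)dt
+\sigma\Big(S_t,\int_{\R^-}\tilde\beta_1(\xi)S_{t+\xi}\,d\xi,u_t\Big)dW_t
\end{equation}
and its output $Z_t=\gamma_0S_t+\int_{\R^-}\tilde\gamma_1(\xi)S_{t+\xi}\,d\xi$, where $\R^-=(-\infty,0]$. The state of this system is the whole past of $S$. For the purposes of dynamic programming one would like to replace it by finitely many variables.

Federico and Tankov \cite{FT} do so for Lipschitz coefficients of linear growth and kernels in a weighted $L^2$ space. If the kernels are exponential polynomials, the replacement is exact. For general kernels and an exponential weight, they keep $n$ terms of a Laguerre expansion and obtain a controlled diffusion in $\R^{n+1}$ with output $Z^n$. Their main estimate \cite[Proposition 4.7]{FT} bounds $\E\sup_{t\le T}|Z_t-Z^n_t|^2$ by a constant times the squared truncation error of the kernels. To prove it, they construct the delay semigroup, compute its generator and the adjoint, solve a stochastic evolution equation in a Hilbert space, and bound the moments of its solution. They then compare the two systems coordinate by coordinate.

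Our proof has two steps. First, the finite-dimensional system is itself equation \eqref{intro}, with the kernels replaced by their projections. The auxiliary coordinates therefore never need to be estimated. Second, we add to the error $|S-S^n|$ the size of $S$ multiplied by the truncation error. The resulting scalar process dominates the coefficients of both of its terms. A single Gronwall argument thus does the work of the moment bound and of the comparison.

The argument also settles two points in \cite{FT}. The estimate is stated and applied there with a constant free of $n$, but the coordinatewise proof gives one that depends on $n$; ours does not. Moreover, for a nonconstant exponential weight, one sign in the truncated system must be changed for the estimate to hold (Remark \ref{rem:sign}). These comments, and the numbering we quote, refer to the arXiv text of October 2013; we have not compared it with the journal version.

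The tools are classical. Turning an exponential-polynomial memory into linear differential equations is the linear chain trick of Fargue \cite{Fa} and MacDonald \cite{Ma}; see \cite{GH} for a recent numerical use. Bernhart, Tankov and Warin \cite[Section 2]{BTW} use variation of constants and derive the dynamics of the Laguerre coordinates, for a process whose own equation has no delay. Dynamics of this kind also appear in \cite{Gu}. The closest precedent for our plan is the multifactor approximation of stochastic Volterra equations by Abi Jaber and El Euch \cite{AE} and by Alfonsi and Kebaier \cite[Proposition 2.1 and Theorem 3.1]{AK}. They too view a Markovian system as an equation with a modified kernel, and then prove stability in the kernel. In \cite{AK} the kernels act on the coefficients rather than on the state, there is no control, and the error at a fixed time is estimated from a separate moment bound followed by a generalized Gronwall lemma. What we add is the adaptation of this plan to \eqref{intro} and the merging of the two estimates. No result of these papers, or of \cite{FT}, is used in the proofs.

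Section \ref{sec:eq} fixes the setting. Section \ref{sec:rep} proves the exact representation and the error estimate (Theorem \ref{main}). Section \ref{sec:app} deduces the bounds for optimal control and stopping.

\section{The controlled delay equation}\label{sec:eq}

Let $W$ be a real Brownian motion on a filtered probability space satisfying the usual conditions. Controls are progressively measurable processes with values in a set $U\subset\R^d$. We work under the hypotheses of \cite{FT}, with measurability made explicit.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[]
\item The weight $w\in C^1(\R^-)$ is positive, $w(0)=1$, and $K:=\sup|w'/w|<\infty$.
\item The functions $b,\sigma:\R^2\times U\to\R$ are Borel, and for all values of the arguments
\begin{align*}
|b(x,y,u)-b(x',y',u)|+|\sigma(x,y,u)-\sigma(x',y',u)|&\le C_1(|x-x'|+|y-y'|),\\
|b(x,y,u)|+|\sigma(x,y,u)|&\le C_2(1+|x|+|y|).
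\end{align*}
\item The kernels $\balpha=(0,\tilde\alpha_1/w)$, $\bbeta=(0,\tilde\beta_1/w)$, $\bgamma=(\gamma_0,\tilde\gamma_1/w)$ and the initial datum $\bs=(s_0,s_1)$ belong to $H_w:=\R\times L^2(\R^-,w(\xi)d\xi)$.
\end{enumerate}
\end{assumption}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H_w$. Given a continuous path $(x_t)_{t\ge0}$, extend it to negative times by $s_1$ and set
\[
\bx_t:=\big(x_t,(x_{t+\xi})_{\xi\le0}\big),\qquad x^*_t:=\sup_{0\le r\le t}|x_r|.
\]
In this notation, $S$ is a continuous adapted process with
\begin{equation}\label{sdde}
dS_t=b\big(S_t,\langle\balpha,\bS_t\rangle,u_t\big)dt+\sigma\big(S_t,\langle\bbeta,\bS_t\rangle,u_t\big)dW_t,\qquad S_0=s_0,
\end{equation}
and $Z_t=\langle\bgamma,\bS_t\rangle$. Fix $T>0$ and put $\kappa:=\big((1+T)e^{KT}\big)^{1/2}$.

\begin{lemma}\label{lem:seg}
For continuous paths $x,y$ and $0\le t\le T$,
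\[
\|\bx_t\|\le\kappa\,(\|\bs\|+x^*_t),\qquad \|\bx_t-\by_t\|\le\kappa\,(x-y)^*_t.
\]
\end{lemma}

\begin{proof}
Since $|(\log w)'|\le K$, we have $w(\xi-r)\le e^{Kr}w(\xi)$ for $\xi\le0\le r$. Hence
\[
\|\bx_t\|^2=x_t^2+\int_0^t x_{t-r}^2\,w(-r)\,dr+\int_{\R^-}s_1(\xi)^2w(\xi-t)\,d\xi
\le\kappa^2\big((x^*_t)^2+\|\bs\|^2\big).
\]
For $\bx_t-\by_t$ the computation is the same, without the last integral.
\end{proof}

We need one standard inequality. Let $Y_t=\int_0^tf_r\,dr+\int_0^tg_r\,dW_r$, where $|f|,|g|\le\rho$ on $[0,T]$ for a continuous adapted process $\rho$. The Cauchy--Schwarz inequality, Doob's inequality and It\^o's isometry give, for every stopping time $\tau$,
\begin{equation}\label{doob}
\E\big[(Y^*_{t\wedge\tau})^2\big]\le(2T+8)\int_0^t\E\big[\rho_{r\wedge\tau}^2\big]dr,\qquad t\le T.
\end{equation}

\begin{remark}
Equation \eqref{sdde} has a unique solution, by the usual Picard argument. Starting from $S^{(0)}\equiv s_0$, put $m_j(t)=\E[((S^{(j+1)}-S^{(j)})^*_t)^2]$. Lemma \ref{lem:seg} and \eqref{doob} give $m_0(T)<\infty$ and $m_{j+1}(t)\le c\int_0^tm_j(r)dr$ for a constant $c$. Thus $m_j(T)\le m_0(T)(cT)^j/j!$, and the iterates converge to a solution. The same inequality, applied to two solutions stopped when their distance reaches $1$, gives uniqueness. The proofs below use nothing about $S$ except its continuity, its adaptedness and \eqref{sdde}.
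\end{remark}

\section{Markovian representations}\label{sec:rep}

\subsection{Preliminaries}

\begin{definition}
Let $n\ge0$. An orthonormal family $\bfe^0=(1,0)$, $\bfe^k=(0,\ell_k)$, $1\le k\le n$, in $H_w$ is \emph{stable} if $\bv:=(w\ell_1,\dots,w\ell_n)^\top$ solves
\begin{equation}\label{stable}
\bv'=-\bQ\bv,\qquad \bv(0)=\bq,
\end{equation}
for some $\bQ=(q_{kh})\in\R^{n\times n}$ and $\bq=(q_k)\in\R^n$.
\end{definition}

This is the $\mathcal A^*$-stability of \cite{FT}, written in coordinates. Given a stable family, let $V^n$ be its span. Let $\balpha^n,\bbeta^n,\bgamma^n$ be the orthogonal projections of the kernels on $V^n$, and let $\alpha^k,\beta^k,\gamma^k$ be their coordinates in the basis $(\bfe^k)$. The associated controlled diffusion in $\R^{n+1}$, whose coordinate $X^{n,0}$ we also call $S^n$, is defined by $X^{n,k}_0=\langle\bfe^k,\bs\rangle$ for $0\le k\le n$ and
\begin{align}
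dS^n_t&=b\Big(S^n_t,\sum_{k=1}^n\alpha^kX^{n,k}_t,u_t\Big)dt+\sigma\Big(S^n_t,\sum_{k=1}^n\beta^kX^{n,k}_t,u_t\Big)dW_t,\label{fd1}\\
dX^{n,k}_t&=\Big(q_kS^n_t+\sum_{h=1}^nq_{kh}X^{n,h}_t\Big)dt,\qquad 1\le k\le n.\label{fd2}
\end{align}
Its output is $Z^n_t:=\sum_{k=0}^n\gamma^kX^{n,k}_t$.

\subsection{Exact representation}

\begin{proposition}\label{prop:exact}
Under Assumption \ref{ass}, fix a stable family. A continuous adapted process $(X^{n,k})_{0\le k\le n}$ with the above initial values solves \eqref{fd1}--\eqref{fd2} if and only if
\begin{itemize}
\item[(i)] $X^{n,k}_t=\langle\bfe^k,\bS^n_t\rangle$ for all $k$ and $t$, and
\item[(ii)] $S^n$ solves \eqref{sdde} with $\balpha^n,\bbeta^n$ in place of $\balpha,\bbeta$.
\end{itemize}
In that case $Z^n_t=\langle\bgamma^n,\bS^n_t\rangle$.
\end{proposition}

\begin{proof}
Put $Y_t=(\langle\bfe^k,\bS^n_t\rangle)_{1\le k\le n}$. By \eqref{stable}, $\bv(\xi)=e^{-\xi\bQ}\bq$, so
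\[
Y_t=\int_{-\infty}^te^{(t-r)\bQ}\bq\,S^n_r\,dr=e^{t\bQ}Y_0+\int_0^te^{(t-r)\bQ}\bq\,S^n_r\,dr.
\]
The integrals converge absolutely because $\bS^n_t\in H_w$. The right-hand side is the unique solution of the linear equation \eqref{fd2} driven by $S^n$. Thus \eqref{fd2} is equivalent to (i). Under (i), the sums in \eqref{fd1} and in the definition of $Z^n_t$ are $\langle\balpha^n,\bS^n_t\rangle$, $\langle\bbeta^n,\bS^n_t\rangle$ and $\langle\bgamma^n,\bS^n_t\rangle$, and \eqref{fd1} becomes (ii).
\end{proof}

If $\balpha,\bbeta\in V^n$, it follows that $(\langle\bfe^k,\bS_t\rangle)_{0\le k\le n}$ solves \eqref{fd1}--\eqref{fd2}. If also $\bgamma\in V^n$, then $Z=Z^n$. This is the exact representation of \cite[Section 4.2]{FT}.

\begin{remark}
Such a family exists whenever $\tilde\alpha_1,\tilde\beta_1,\tilde\gamma_1$ are exponential polynomials, with complex exponents allowed, that satisfy Assumption \ref{ass}. Let $E$ be the span of the translates $f(\cdot-t)$, $t\ge0$, of these three functions. It is finite-dimensional, so it is closed under pointwise limits and hence under differentiation. It lies in $L^2(\R^-,d\xi/w)$ because $1/w(\xi)\le e^{Kt}/w(\xi-t)$. Take a basis $v_1,\dots,v_n$ of $E$ that is orthonormal in this space, and put $\ell_k=v_k/w$.
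\end{remark}

\subsection{The Laguerre family}\label{sec:lag}

Let $w(\xi)=e^{p\xi}$ with $p\in\R$, and let $p_0>0$. The family used in \cite{FT} is
\[
\ell_k(\xi)=\sqrt{2p_0}\,P_{k-1}(2p_0\xi)\,e^{(p_0-p/2)\xi},\quad k\ge1,\qquad
\text{where }P_k(\xi)=\sum_{i=0}^k\binom ki\frac{\xi^i}{i!}.
\]
The Laguerre polynomials $x\mapsto P_k(-x)$ form an orthonormal basis of $L^2(\R^+,e^{-x}dx)$ \cite[Chapter V]{Sz}. By a change of variable, $(\bfe^k)_{k\ge0}$ is an orthonormal basis of $H_w$. Pascal's rule gives $P_{k+1}'=P_k'+P_k$, so $P_k'=\sum_{i<k}P_i$. Consequently $v_k=w\ell_k$ satisfies
\[
v_k(0)=\sqrt{2p_0},\qquad v_k'=(p_0+p/2)\,v_k+2p_0\sum_{i=1}^{k-1}v_i .
\]
Hence $\bfe^0,\dots,\bfe^n$ is stable for every $n$, and \eqref{fd2} reads
\begin{equation}\label{lag}
dX^{n,k}_t=\Big(\sqrt{2p_0}\,S^n_t-2p_0\sum_{i=1}^{k-1}X^{n,i}_t-(p_0+p/2)X^{n,k}_t\Big)dt.
\end{equation}

\subsection{Approximate representation}

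Define
\[
A:=\max\{1,\|\balpha\|,\|\bbeta\|,\|\bgamma\|\},\qquad L:=(1+\kappa A)\max\{C_1,C_2\}.
\]

\begin{theorem}\label{main}
Under Assumption \ref{ass}, for every stable family and every control,
\[
\E\Big[\sup_{0\le t\le T}|Z_t-Z^n_t|^2\Big]\le C\eps^2,\qquad
\eps^2:=\|\balpha-\balpha^n\|^2+\|\bbeta-\bbeta^n\|^2+\|\bgamma-\bgamma^n\|^2,
\]
where $C=3\kappa^2A^2(1+2\|\bs\|)^2e^{12T(T+4)L^2}$. In particular, for $w(\xi)=e^{p\xi}$, the bound holds for the Laguerre system \eqref{fd1}, \eqref{lag}, with $C$ independent of $n$, of $p_0$ and of the control.
\end{theorem}

\begin{proof}
Consider the continuous, adapted, nondecreasing process
\[
R_t:=(S-S^n)^*_t+\eps\,(1+\|\bs\|+S^*_t),\qquad 0\le t\le T.
\]
Let $\ba$ be any of $\balpha,\bbeta,\bgamma$. Since $\|\ba^n\|\le\|\ba\|\le A$, Lemma \ref{lem:seg} gives
\begin{equation}\label{key}
\big|\langle\ba,\bS_t\rangle-\langle\ba^n,\bS^n_t\rangle\big|\le\eps\|\bS_t\|+A\|\bS_t-\bS^n_t\|\le\kappa AR_t .
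\end{equation}
By Proposition \ref{prop:exact}, \eqref{key} and the Lipschitz condition, the drift and diffusion coefficients of $S-S^n$ are bounded in absolute value by $C_1(1+\kappa A)R_t\le LR_t$. By the growth condition and Lemma \ref{lem:seg}, those of $\eps(S-s_0)$ are bounded by
\[
C_2\,\eps\big(1+S^*_t+\kappa A(\|\bs\|+S^*_t)\big)\le LR_t .
\]
Both processes start at $0$, and
\[
R_t\le R_0+(S-S^n)^*_t+\big(\eps(S-s_0)\big)^*_t .
\]
For $m>R_0$, let $\tau_m=\inf\{t:R_t\ge m\}\wedge T$. Squaring and applying \eqref{doob} to both processes, with $\rho=LR$, we get
\[
\E\big[R_{t\wedge\tau_m}^2\big]\le3R_0^2+12(T+4)L^2\int_0^t\E\big[R^2_{r\wedge\tau_m}\big]dr,\qquad t\le T.
\]
The left-hand side is at most $m^2$, so Gronwall's lemma applies. Letting $m\to\infty$, monotone convergence yields $\E[R_T^2]\le3R_0^2\,e^{12T(T+4)L^2}$. Finally, $R_0\le\eps(1+2\|\bs\|)$, and \eqref{key} with $\ba=\bgamma$ says that $|Z_t-Z^n_t|\le\kappa AR_T$ on $[0,T]$.
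\end{proof}

As the Laguerre family is complete, its truncation error $\eps$ tends to $0$ when $n\to\infty$. For exponential weights, $Z^n$ therefore converges to $Z$ in the norm of the theorem, uniformly over controls.

\begin{remark}\label{rem:sign}
In \cite{FT}, the last coefficient of \eqref{lag} is printed as $p_0-p/2$. The formula given there for $\mathcal A^*$ yields $p_0+p/2$, once its term $-x_1w'/w$ is included. For $p\ne0$ the correction is necessary. Take $b=\sigma=0$, $\balpha=\bbeta=0$, $\bgamma=\bs=\bfe^1$ and $n=1$. Then $\eps=0$, the process $S$ vanishes on $[0,\infty)$, and
\[
Z_t=\int_{-\infty}^{-t}\ell_1(\xi)\ell_1(t+\xi)e^{p\xi}d\xi=e^{-(p_0+p/2)t},
\]
whereas the printed coefficient would give $Z^1_t=e^{-(p_0-p/2)t}$.
\end{remark}

\section{Application to optimal control and stopping}\label{sec:app}

Let $\mathcal U$ be a set of controls, and let $f:[0,T]\times\R\times U\to\R$ and $\phi:[0,T]\times\R\to\R$ be Borel functions. Consider the values
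\[
V_{\rm c}=\inf_{u\in\mathcal U}\E\Big[\int_0^Tf(t,Z_t,u_t)\,dt+\phi(T,Z_T)\Big],\qquad
V_{\rm s}=\inf_{\tau\le T}\E\big[\phi(\tau,Z_\tau)\big].
\]
In the second problem the control is fixed and $\tau$ ranges over stopping times. Define $V^n_{\rm c}$ and $V^n_{\rm s}$ in the same way with $Z^n$ in place of $Z$. We suppose that these expectations are well defined and that the values are finite. The bounds of \cite[Section 5]{FT} now follow as they do there.

\begin{corollary}
In the setting of Theorem \ref{main}, suppose that $f$ and $\phi$ are $K_0$-Lipschitz in their second variable, uniformly in the others. Then
\[
|V_{\rm c}-V^n_{\rm c}|\le K_0(T+1)\sqrt C\,\eps,\qquad |V_{\rm s}-V^n_{\rm s}|\le K_0\sqrt C\,\eps .
\]
\end{corollary}

\begin{proof}
For every control, Theorem \ref{main} gives $\E\sup_{t\le T}|Z_t-Z^n_t|\le\sqrt C\,\eps$. The two costs of a given control, or of a given stopping time, thus differ by at most the stated amount. So do their infima.
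\end{proof}

\end{document}
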